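# Robust Stability after Few Exclusions: Hedonic Games with a Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome of a coalition formation game is robust if it stays stable whichever $k$ players disappear. Igarashi, Ota, Sakurai and Yokoo introduced this notion and showed that robust outcomes can fail to exist already for $k=1$. We ask when robustness can be obtained by leaving out a small fraction of the players in advance. Our games are symmetric and additively separable, with weights in $\{-1,0,1\}$ and a fixed number of groups. For this summary, let all degrees be of order $d$.

With two groups and fixed $k$, excluding a vanishing fraction of the players makes Nash stability robust as $d\to\infty$, unless there are large cliques of mutual enemies. If the enemy graph has bounded chromatic number, a fraction $O((k^2/d)^{1/3})$ suffices. This is optimal up to a logarithmic factor when players may have personal biases between the groups. The result fails for three groups. For individual stability, cliques are no obstacle. Every unbiased $n$-player game with a fixed number of groups and $k+\log n=o(d)$ has a robust outcome that excludes $o(n)$ players and loses $o(nd)$ welfare. The outcomes are found by randomized polynomial-time algorithms, given the colouring where one is used.

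## 1 Introduction

Teams, parties and alliances lose members for reasons that nobody planned. A division into groups can be stable on the day it is formed and then unravel, because one departure changes what the remaining players want.

Igarashi, Ota, Sakurai and Yokoo [10] formalized this concern for hedonic games. They call an outcome *robust* if it remains stable after any $k$ players are deleted. A path on three players already has no robust outcome. In friend-oriented games, deciding whether individual stability can be made robust is NP-complete for $k=1$. For general symmetric additively separable games, the only property that they could guarantee to preserve under deletion is individual rationality.

These results leave open how *far* a game can be from having a robust outcome. We measure the distance by the number of players who must be excluded beforehand. The requirement on everyone else stays exact: after any $k$ further deletions, nobody deviates.

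It is not enough to take a stable outcome and remove the players who are close to deviating. Their removal brings others close to deviating, and the process need not stop early.

**Our contribution.** We study games in which each pair of players are friends, enemies or neutral, and there is a fixed number $m$ of groups. The degree of a player is the number of her friends and enemies.

Our main result, Theorem 4.6, concerns Nash stability with two groups. Suppose that all degrees are of order $d$ and the enemy graph is $\chi$-colourable. Then excluding a fraction
$$O\big((\chi^2k^2/d)^{1/3}\big)$$
of the players yields a robust outcome. For bounded $\chi$, a vanishing fraction of exclusions therefore protects against any $o(\sqrt d)$ failures.

The colouring can be replaced by the absence of $t$ mutual enemies, with $\chi$ then depending only on $k$ and $t$. For regular games and fixed $k\ge2$, this gives a characterization: in a class closed under deleting players, unboundedly large enemy cliques are the only obstruction. We also show that the cube root is necessary, and that the theorem fails for three groups.

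Theorem 5.1 concerns individual stability. It covers any fixed number of groups and any pattern of friends and enemies, provided that players care only about their company and the average degree is large compared with $\log n$. It tolerates a number of failures linear in the average degree, and it nearly preserves the welfare of any given assignment.

The constants are large, so the results are asymptotic. Players choose among the $m$ groups and have no additional option of standing alone. Example 3.4 shows that a bound on the number of groups is needed. Table 1 gives an overview.

| Robustness | Groups | Assumptions | Excluded fraction |
|---|---|---|---|
| NS | 2 | enemy graph $\chi$-colourable | $O((\chi^2k^2/d)^{1/3})$ (Th. 4.6) |
| NS | 2 | no $t$ mutual enemies; $t$ fixed and $k=o(d^{1/(2t)})$, or $k$ fixed and $t\le d^{c(k)}$ | $o(1)$ (Th. 4.6) |
| NS | 2 | some bipartite games with biases, $k\ll\sqrt d$ | $\tilde\Omega((k^2/d)^{1/3})$ (Th. 4.8) |
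| NS | 2 | enemy clique, $k=2$ | $1-o(1)$ (Ex. 3.2) |
| NS | 3 | some games with $\chi=4$, $k=1$ | $\ge1/6$ (Ex. 3.3) |
| IS | fixed | unbiased, $k+\log n=o(d)$ | $o(1)$ (Th. 5.1) |
| IS | unlimited | some games, $k=2$ | $\ge1/3$ (Ex. 3.4) |

*Table 1. Results when all degrees are of order $d\to\infty$. Here $c(k)>0$ depends only on $k$.*

**Related work.** Symmetric additively separable games have Nash stable outcomes by a potential argument [4]. The two-group case is the party affiliation game [8]. Arditti et al. [1] study how large a payoff perturbation an equilibrium of a network game withstands. Fault-tolerant Max-Cut [6] protects the value of a cut against vertex failures, rather than its stability. Changing an instance slightly to obtain exact stability is familiar from near-feasible matchings [14].

The closest existence results that we know concern *random* instances. Minzer, Sah and Sawhney [13] and Dandi, Gamarnik and Zdeborová [7] obtain bipartitions in which all, or almost all, vertices prefer their side by a margin of order $\sqrt d$. Huang and Sellke [9] prove that low-degree algorithms cannot find such states in spin glasses. Our theorem allows exclusions, but it holds for worst-case instances and is algorithmic.

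Several tools are borrowed. Lemma 4.1 adapts the vector rounding of Carlson et al. [5], and the count in Lemma 4.2 is of the kind used for induced Turán problems [11]. Lemma 4.3 is the symmetrization and contraction calculation of Rudelson and Vershynin [15]. Greedy insertion in random order was analysed by Mathieu and Schudy [12]. Lemma 4.5 is a sampling estimate of the same kind as the recent optimal bounds for Max-Cut [2, 3]. The new step is to play that estimate against the gain available from undecided players. This turns a statement about total value into a guarantee for every included player.

## 2 Preliminaries

A *game* consists of players $N=[n]$, a number $m\ge2$ of groups, symmetric weights $w_{ij}\in\{-1,0,1\}$ with $w_{ii}=0$, and real *biases* $b_i(a)$ for each player $i$ and group $a$. It is *unbiased* if all biases are zero, in which case it is a hedonic game with at most $m$ coalitions.

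Players $i,j$ are *friends* if $w_{ij}=1$, *enemies* if $w_{ij}=-1$, and *neighbours* in either case. The degree $d_i$ is the number of neighbours of $i$. The *enemy graph* joins all pairs of enemies.

An *outcome* $x$ either assigns player $i$ to a group $x_i$ or *excludes* her, written $x_i=0$. Excluded players take no further part. The value of group $a$ to player $i$ is
$$u_i(a)=b_i(a)+\sum_{j:\,x_j=a}w_{ij}.$$
An included player $i$ has an *NS-deviation* to $a$ if $u_i(a)>u_i(x_i)$. It is an *IS-deviation* if, in addition, $a$ contains no enemy of $i$. An outcome is *Nash stable* (NS) or *individually stable* (IS) if it admits no deviation of the respective kind.

The *degeneracy* of a set of players is the largest minimum degree of the enemy graph on a nonempty subset. If a set $Z$ has degeneracy $D$, its enemy graph has at most $D|Z|$ edges, a $(D+1)$-colouring, and an acyclic orientation with out-degrees at most $D$. These are found greedily.

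In running times, arithmetic operations and draws of uniform or Gaussian random numbers count as single steps.

## 3 Agent failure and exclusion

We apply the definition of [10] to the included players.

**Definition 3.1.** Let $\alpha\in\{\mathrm{NS},\mathrm{IS}\}$ and let $k\ge1$ be an integer. An outcome is *$\alpha$-robust* if it satisfies $\alpha$ after the deletion of any set of at most $k$ included players, including the empty set.

Three unbiased examples delimit what can be proved. In each, all degrees are of order $n$.

**Example 3.2 (an enemy clique).** Let all players be mutual enemies, with $m=2$ and $k=2$. Suppose that the groups have sizes $a\ge c$, with $a\ge2$. Deleting $\min(2,c)$ members of the second group leaves it with fewer than $a-1$ players, so a member of the first group deviates. Hence an NS-robust outcome includes at most two players.

For $k\ge n-1$ and any $m$, a whole group can be deleted. Then even an IS-robust outcome includes at most $m$ players.

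**Example 3.3 (three groups).** Let $m=3$ and $k=1$. Take a set $R$ of $3\ell$ mutual friends and $\ell$ disjoint triangles of enemies. Every triangle player is an enemy of all of $R$, and the remaining pairs are neutral. The enemy graph is 4-colourable.

In a Nash stable outcome the included members of $R$ are together. Indeed, if two were apart, their gains from joining each other's group would sum to 2. If at least three members of $R$ are included, the triangle players use only the other two groups. A fully included triangle then has two players in one group, and one of them deviates once the third is deleted. So every NS-robust outcome excludes at least $\ell=n/6$ players.

**Example 3.4 (unlimited groups).** Let $m=n$ and $k=2$. Following [10], take disjoint friendship paths $a$–$b$–$c$, and make all other pairs enemies.

No group of an IS-robust outcome contains two enemies, since otherwise we could delete the friends of one of them and she would move to an empty group. Suppose that a whole path is included. Then one endpoint, say $c$, is alone. After $a$ is deleted, $b$ joins $c$. So at least $n/3$ players are excluded.

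## 4 NS-robustness

In this section the two groups are $+1$ and $-1$, so outcomes are vectors $x\in\{-1,0,1\}^N$. Put
$$b_i=b_i(+1)-b_i(-1),\qquad h_i(x)=\sum_jw_{ij}x_j,\qquad H(x)=\sum_{i<j}w_{ij}x_ix_j .$$
The *margin* of an included player is $x_i(b_i+h_i(x))$, the amount by which she prefers her own group. A deletion changes it by at most one. Hence an outcome in which all margins are at least $k$ is NS-robust.

To allow unequal degrees, we measure sets by $\operatorname{vol}(X)=\sum_{i\in X}\sqrt{d_i}$ and write $V=\operatorname{vol}(N)$. If the degrees are comparable, $\operatorname{vol}(X)/V$ is comparable to $|X|/n$.

Let $\lambda=k+1$. We take the usual potential and charge $\lambda$ for each included player. At a local maximum all margins are large, but many undecided players may be left out. The task is to show that there is a local maximum with few of them.

### 4.1 Undecided players

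Call a set $Z$ *flat* if $H(y)\le\lambda\|y\|_1$ for every $y\in\{-1,0,1\}^N$ supported in $Z$. Subsets of flat sets are flat. If the undecided players do not form a flat set, some of them can enter together and raise the potential. We first show that a flat set has either small degeneracy or a large enemy clique.

**Lemma 4.1.** *Let $Z$ be flat with degeneracy $D\ge400\lambda^2$. Then some player of $Z$ has a set of at most $D$ enemies in $Z$ whose degeneracy exceeds $D/(80\lambda)$.*

*Proof.* Choose $T\subseteq Z$ on which the enemy graph has minimum degree $D$. It has $e\ge D|T|/2$ edges. Orient it acyclically with out-neighbourhoods $O_i$ of size at most $D$.

Suppose that every $O_i$ has degeneracy at most $D/(80\lambda)$. Put $\alpha=20\lambda/D$, so that $\alpha^2D\le1$. Counting each triangle at its source shows that there are at most $\sum_i|O_i|D/(80\lambda)=e/(4\alpha)$ triangles.

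With independent standard Gaussians $g_i,g_i'$, let $y_i$, for $i\in T$, be the sign of
$$g_i-\alpha\sum_{j\in O_i}g_j+\sqrt{1-\alpha^2|O_i|}\;g_i' .$$
These variables have variance 2. Write $c_{ij}=|O_i\cap O_j|$. Their correlation is $(\alpha^2c_{ij}-\alpha)/2$ for enemies and is nonnegative for all other pairs. Moreover, $\mathbb E\,y_iy_j$ is $2/\pi$ times the arcsine of the correlation. Friends therefore contribute nonnegatively to $\mathbb EH(y)$.

For $u,v\in[0,\frac12]$ we have $\arcsin(u-v)\le-v+2u/\sqrt3$. The sum of $c_{ij}$ over enemy pairs is the number of triangles, since each triangle has one sink. Hence
$$\mathbb EH(y)\ge\frac2\pi\Big(\frac{\alpha e}2-\frac{\alpha^2}{\sqrt3}\cdot\frac e{4\alpha}\Big)\ge\frac{\alpha e}5\ge2\lambda|T|,$$
contradicting flatness. ∎

**Lemma 4.2.** *Suppose that no $t\ge2$ players are mutual enemies, and let $q=2\lambda+1$. Every flat set has degeneracy less than both*
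$$\chi_1=(80\lambda)^{t-1}\qquad\text{and}\qquad\chi_2=(80\lambda)^q\,t^{q(q+1)}.$$
*Given a set of degeneracy at least $\chi_1$, a vector violating flatness can be found in expected polynomial time. The same holds for $\chi_2$ when $k$ is fixed.*

*Proof.* For $\chi_1$ we use induction on $t$. If $t=2$, the degeneracy is zero. If $t\ge3$ and a flat set had degeneracy at least $(80\lambda)^{t-1}$, Lemma 4.1 would give a flat set of degeneracy above $(80\lambda)^{t-2}$ among the enemies of one player. That set has no $t-1$ mutual enemies, a contradiction.

For $\chi_2$, put $R=t^q$. By Ramsey's theorem, any $R$ players contain an enemy-free $q$-set. So any $a\ge R$ players contain at least $\binom aq/\binom Rq\ge(a/R)^q$ such sets.

Within a flat set, an enemy-free $q$-set $A$ has fewer than $R$ common enemies. Otherwise these would contain an enemy-free $q$-set $B$, and $y=\mathbf 1_A-\mathbf 1_B$ would give $H(y)\ge q^2>2\lambda q$.

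Now suppose that a flat set has degeneracy $D\ge\chi_2$. Lemma 4.1 gives a subset of $\nu\le D$ players with minimum enemy degree $a>D/(80\lambda)\ge R$. Within it, count the pairs consisting of a player and an enemy-free $q$-set of her enemies. This gives $\nu(a/R)^q\le R\nu^q$, and so $a^q\le R^{q+1}D^{q-1}$. Hence $D<(80\lambda)^qR^{q+1}=\chi_2$, a contradiction.

Both arguments are constructive. Whenever the proof of Lemma 4.1 finds no out-neighbourhood of large degeneracy, its random vector violates flatness with probability at least $1/n^2$, because $H\le n^2$. For fixed $k$, the sets $A,B$ can be found by exhaustive search. ∎

### 4.2 Shaking and refilling

The algorithm keeps a random *pool* of eligible players. The next lemma bounds how much any outcome can favour the players inside the pool over those outside it.

We use the contraction principle [16, Lemma 26.9]. If $T\subset\mathbb R^n$ is finite, each $\varphi_j$ is $\Lambda$-Lipschitz, and the $\sigma_j$ are independent uniform signs, then
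$$\mathbb E\max_{v\in T}\sum_j\sigma_j\varphi_j(v_j)\le\Lambda\,\mathbb E\max_{v\in T}\sum_j\sigma_jv_j .$$

**Lemma 4.3.** *Let the $\xi_j$ be independent Bernoulli variables with mean $s$, and let each $\varphi_j$ be $\Lambda$-Lipschitz. Then*
$$\mathbb E\max_{x\in\{-1,0,1\}^N}\sum_j(\xi_j-s)\,\varphi_j(h_j(x))\le\Lambda\sqrt{2s(1-s)}\;V.$$

*Proof.* By Jensen's inequality, replacing $s$ in each term by an independent copy $\xi_j'$ can only increase the left side. The differences $\xi_j-\xi_j'$ are distributed as $\sigma_j\zeta_j$, where $\zeta_j=|\xi_j-\xi_j'|$. Apply contraction to the coordinates with $\zeta_j=1$. This gives the upper bound
$$\Lambda\,\mathbb E\max_x\sum_j\sigma_j\zeta_jh_j(x)=\Lambda\sum_i\mathbb E\Big|\sum_j\sigma_j\zeta_jw_{ij}\Big|\le\Lambda\sum_i\sqrt{2s(1-s)d_i}.\qquad∎$$

Let $d\ge1$ be the minimum degree. Let $\chi$ be the number of colours in a given proper colouring of the enemy graph, or one of the numbers $\chi_1,\chi_2$ of Lemma 4.2. Put
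$$\theta=(\chi^2\lambda^2/d)^{1/3},\qquad p=256\,\theta,\qquad\tau=2048\lambda^2/d,\qquad r=1-p,\qquad s_0=r(1-\tau).$$
Assume for now that $\theta\le1/1800$. Then $p,\tau\le1/4$ and $\chi,\lambda,1/\theta\le n$.

We may truncate each $b_i$ to $[-n-k,n+k]$. A truncated player with margin at least $k$ is on the side of her bias, so restoring the bias only increases her margin.

For $s\in[s_0,r]$, define
$$\Psi_s(x)=(r/s)^2H(x)+(r/s)\sum_i\big(b_ix_i-\lambda|x_i|\big).$$
At $s=r$ this is the charged potential of the original game, and $|\Psi_r|\le4n^2$. The factors $r/s$ compensate for a pool whose density is temporarily $s$.

**Algorithm 1.** Put each player in the pool $S$ independently with probability $r$, and set $x=0$. The outcome $x$ is always supported in $S$, and $Z=\{i\in S:x_i=0\}$ denotes the undecided players. Repeat the following round $8n^3$ times.

1. *Settle.* Apply these moves while possible.
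   - If an included player has margin below $k$, set $x_i=0$.
   - If $i\in Z$ has $|b_i+h_i(x)|>\lambda+1$, put her in the group she prefers.
   - If no colouring was given and $Z$ has degeneracy at least $\chi$, find $y$ supported in $Z$ that violates flatness. Replace $x$ by whichever of $x\pm y$ has larger $\Psi_r$.

   Record $x$. Let $Z^*$ consist of the players of $Z$ with at least half of their neighbours in $S$.

2. *Shake.* Choose an enemy-free set $J\subseteq Z^*$ with $\operatorname{vol}(J)\ge\operatorname{vol}(Z^*)/(2\chi)$, such that each $i\in J$ has at least $d_i/4$ neighbours in $S\setminus J$. Then do the following.
   - Put each player of $Z\setminus J$ independently in group $+1$ or $-1$, each with probability $\tau/2$.
   - Remove each player from the pool independently with probability $\tau$, and set her coordinate to zero. Call the resulting outcome $y$.
   - Put in group $+1$ every $i\in J$ who is still in the pool and has $G_i:=h_i(y)/(1-\tau)+b_i-\lambda>0$.

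3. *Refill.* Each player outside the pool draws an independent uniform time in $(s_0,1]$. Those with time at most $r$ enter the pool in order. A player entering at time $s$ gets the value in $\{-1,0,1\}$ that maximizes $\Psi_s$.

Return the recorded outcome whose excluded set has the least volume.

Each settling move raises $\Psi_r$ by at least one. For the third move, the change is
$$\pm\sum_iy_i(b_i+h_i(x))+\big(H(y)-\lambda\|y\|_1\big),$$
and the last bracket is a positive integer. So settling ends after at most $8n^2$ moves. At that point all margins are at least $k$, and we have a $\chi$-colouring of the enemy graph on $Z$.

To find $J$, take the colour class $I$ of $Z^*$ with the largest volume. Split $I$ by a locally maximal cut, so that each player has at least half of her neighbours in $I$ on the other side. Let $J$ be the side with the larger volume.

**Lemma 4.4.** *Let $x$ be the settled outcome and $x'$ the outcome after shaking. Conditionally on the past,*
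$$\mathbb E\,\Psi_{s_0}(x')-\Psi_r(x)\ge\frac\lambda{\sqrt d}\Big(\frac{\operatorname{vol}(Z^*)}{2\chi}-\tau V\Big).$$

*Proof.* Here $S$ and $Z$ denote the sets before shaking. Put $\kappa=r/s_0=1/(1-\tau)$. The coordinates of $y$ are independent, and $\mathbb E\,\kappa y_j=x_j$. Also $\mathbb E\,\kappa|y_j|$ equals $\tau$ for $j\in Z\setminus J$ and $|x_j|$ otherwise. Thus
$$\mathbb E\,\Psi_{s_0}(y)=\Psi_r(x)-\lambda\tau|Z\setminus J|\ge\Psi_r(x)-\lambda\tau V/\sqrt d .$$

Since $J$ is enemy-free, the last step raises $\Psi_{s_0}$ by at least $\kappa\sum G_i^+$, summed over the members of $J$ still in the pool. Each stays with probability $1/\kappa$, independently of $y$. So the expected gain is at least $\sum_{i\in J}\mathbb EG_i^+$.

Fix $i\in J$ and let $Y=h_i(y)-\mathbb Eh_i(y)$. Each $y_j$ with $j\in S\setminus J$ has variance $\tau(1-\tau)$. Hence $Y$ has variance
$$v\ge\tau d_i/8=256\lambda^2d_i/d\ge1 .$$
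It is a sum of independent centred terms bounded by one, so $\mathbb EY^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt v/2$. As $Y$ is centred, $\mathbb EY^+\ge\sqrt v/4\ge4\lambda\sqrt{d_i/d}$.

Because $x$ is settled,
$$G_i=\kappa Y+h_i(x)+b_i-\lambda\ge\kappa Y-3\lambda.$$
Therefore $\mathbb EG_i^+\ge\lambda\sqrt{d_i/d}$. Summing over $J$ proves the lemma. ∎

The gain from shaking comes from fluctuations of order $\sqrt\tau$. The cost of restoring the pool is only of order $\tau$.

**Lemma 4.5.** *Let $x'$ and $x''$ be the outcomes before and after refilling. In every round,*
$$\mathbb E\,\Psi_r(x'')-\mathbb E\,\Psi_{s_0}(x')\ge-4\tau V/\sqrt p .$$

*Proof.* The pool evolves without reference to the outcome. By induction over the rounds, the pool $S_s$ at time $s$ contains each player independently with probability $s$. Let $\xi_j$ indicate that $j\in S_s$. Put $\kappa=r/s$ and
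$$U_j(x)=\max_{z\in\{-1,0,1\}}\big\{\kappa^2z\,h_j(x)+\kappa(b_jz-\lambda|z|)\big\}.$$
This is a $\kappa^2$-Lipschitz function of $h_j(x)$.

An arrival of $j$ at time $s$ raises $\Psi_s$ by $U_j(x)$. Between arrivals,
$$\frac{\partial\Psi_s(x)}{\partial s}=-\frac1s\sum_{j\in S_s}\big(\kappa^2x_jh_j(x)+\kappa(b_jx_j-\lambda|x_j|)\big)\ge-\frac1s\sum_{j\in S_s}U_j(x).$$
Given the past, each absent player arrives at rate $1/(1-s)$. Writing $x^s$ for the outcome at time $s$, the expected change is therefore at least
$$\int_{s_0}^r\mathbb E\sum_j\Big(\frac{1-\xi_j}{1-s}-\frac{\xi_j}s\Big)U_j(x^s)\,ds=-\int_{s_0}^r\frac{\mathbb E\sum_j(\xi_j-s)U_j(x^s)}{s(1-s)}\,ds .$$

Lemma 4.3 takes a maximum over all outcomes, so it applies however $x^s$ depends on the pool. It bounds the last integrand by $\kappa^2\sqrt2\,V/\sqrt{s(1-s)}$. We have $\kappa\le4/3$, $s\ge1/2$ and $1-s\ge p$, so this is at most $4V/\sqrt p$. Finally, $r-s_0\le\tau$. ∎

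### 4.3 The main theorem

**Theorem 4.6.** *Consider a two-group game with arbitrary biases and minimum degree $d\ge1$, and let $k\ge1$. Suppose that one of the following holds:*

*(a) the enemy graph has a proper colouring with $\chi$ colours;*

*(b) no $t$ players are mutual enemies, and $\chi=(80(k+1))^{t-1}$;*

*(c) no $t$ players are mutual enemies, and $\chi=(80(k+1))^q\,t^{q(q+1)}$ with $q=2k+3$.*

*Then there is an NS-robust outcome, with all margins at least $k$, whose excluded set $X$ satisfies*
$$\operatorname{vol}(X)\le1800\Big(\frac{\chi^2(k+1)^2}d\Big)^{1/3}\operatorname{vol}(N).$$
*It can be found in expected polynomial time, provided that the colouring is given in (a) and $k$ is fixed in (c).*

*Proof.* If $\theta>1/1800$, exclude everyone. Otherwise run Algorithm 1.

The potential starts at zero, ends at most $4n^2$, and does not decrease during settling. Sum Lemmas 4.4 and 4.5 over the $8n^3$ rounds. The average over the rounds of $\mathbb E\operatorname{vol}(Z^*)$ is then at most
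$$2\chi\tau V+\frac{8\chi\tau\sqrt d}{\lambda\sqrt p}\,V+\frac{\chi\sqrt d}{\lambda n}.$$
The first term is at most $4096\,\theta^3V\le\theta V$. The second equals $2^{14}\theta^{3/2}V/\sqrt p=1024\,\theta V$. The third is at most $\theta V$, because $V\ge n\sqrt d$ and $\chi,1/\theta\le n$.

An excluded player outside $Z^*$ is either outside the pool or has more than half of her neighbours outside it. For each player, these events have probability $p$ and at most $2p$, the latter by Markov's inequality. Such players contribute at most $3pV=768\,\theta V$ in expectation.

So the returned outcome excludes expected volume at most $1794\,\theta V$. With probability at least $1/300$ it excludes at most $1800\,\theta V$, and we repeat the algorithm until this happens. ∎

For regular games, volume is proportional to the number of players, and we obtain a characterization.

**Corollary 4.7.** *Fix $k\ge2$ and a class $\mathcal W$ of weight functions closed under deleting players. The following are equivalent.*

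1. *For every $\varepsilon>0$, every regular two-group game with weights in $\mathcal W$ and sufficiently large degree has an NS-robust outcome excluding at most $\varepsilon n$ players.*
2. *The enemy cliques in $\mathcal W$ have bounded size.*

*Proof.* Theorem 4.6(b) shows that (2) implies (1). If (2) fails, $\mathcal W$ contains every enemy clique, and Example 3.2 refutes (1). ∎

The cube root cannot be improved, even for $\chi=2$.

**Theorem 4.8.** *There is $c>0$ such that, whenever $d/k^2$ is sufficiently large, some two-group game with biases, whose neighbour graph is $K_{d,d}$, has the following property. Every NS-robust outcome excludes at least*
$$c\,\frac{(k^2/d)^{1/3}}{\ln^{2/3}(d/k^2)}\;n$$
*players.*

*Proof.* Call the sides $P$ and $I$, and give the edges independent uniform signs. Put $b_j=2d$ for $j\in P$, so that every included member of $P$ is in group $+1$ in any stable outcome. Put $b_i=\frac12-\sum_{j\in P}w_{ij}$ for $i\in I$. If $T$ is the excluded part of $P$, then
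$$b_i+h_i(x)=\tfrac12-\sum_{j\in T}w_{ij}\qquad(i\in I).$$
Say that $i$ is *torn by $T$* if this quantity has absolute value below $k$.

Let $\varepsilon=c_2(k^2/d)^{1/3}\ln^{-2/3}(d/k^2)$, where $c_2$ is a small constant. For large $d/k^2$ we have $\varepsilon d\ge k^2$, $\varepsilon d+k\le d/4$ and $\ln(e/\varepsilon)\le\ln(d/k^2)$.

Fix $T$ with $|T|\le\varepsilon d$. A player is torn when a sum of $|T|$ independent signs lies in $\{-k+1,\dots,k\}$. By the standard estimate for central binomial probabilities, this has probability at least $f=c_1k/\sqrt{\varepsilon d}$, for an absolute constant $c_1>0$. Choosing $c_2$ small ensures $f\ge16\,\varepsilon\ln(e/\varepsilon)$.

These events are independent over $i\in I$. By the Chernoff bound, fewer than $fd/2$ players are torn with probability at most $e^{-fd/8}$. There are at most $(e/\varepsilon)^{\varepsilon d}$ sets $T$. So with probability at least $1-1/e$, every one of them tears at least $fd/2>\varepsilon d$ players. With probability at least $1-2de^{-d/8}$, every $i\in I$ also has at least $d/4$ friends and $d/4$ enemies. Fix signs with both properties.

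Suppose that an NS-robust outcome excludes at most $\varepsilon d=\varepsilon n/2$ players. Then it includes a torn player $i$. She has at least $k$ included neighbours $j$ with $w_{ij}=x_i$. Deleting $k$ of them makes her margin negative, a contradiction. ∎

## 5 IS-robustness

Under individual stability, enemies can veto a move. This removes the obstructions in Examples 3.2 and 3.3 as long as $k$ is small compared with the degree. A few well-placed players can block everyone who has many enemies. The difficulty is to keep the welfare while giving the other players a margin.

Let $M=\frac12\sum_id_i$ be the number of pairs of neighbours, and let $\bar d=2M/n$. Write $\deg(X)=\sum_{i\in X}d_i$. The *welfare* $W(x)$ is the sum of $w_{ij}$ over unordered pairs of included players in the same group.

**Theorem 5.1.** *For every $m\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Consider an unbiased game with $m$ groups, and let $k\ge1$ satisfy $k+\ln n\le\delta\bar d$. For every assignment $z$ of all players to groups, there is an IS-robust outcome $x$, with excluded set $X$, such that*
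$$\deg(X)\le\varepsilon M\qquad\text{and}\qquad W(x)\ge W(z)-\varepsilon M .$$
*For fixed $m$ and $\varepsilon$, it can be computed from $z$ in expected polynomial time.*

*Proof.* Choose $\beta\le\min(\frac12,\frac\varepsilon7)$ with $1/\beta$ an integer. Then choose $\gamma$ small in terms of $m$ and $\beta$, and finally $\delta$ small in terms of $m$ and $\gamma$. Put $L=\ln(4mn)$ and $K=\lceil8m(k+L)/\gamma\rceil$. For small $\delta$ we have $Kn\le\gamma M$.

*Guards.* Repeatedly set aside a player who has fewer than $K$ enemies among those remaining. Call the players set aside *free*, and let $C$ be the rest. Every player of $C$ has at least $K$ enemies in $C$, and at most $Kn$ enemy pairs involve a free player.

Independently for each player of $C$, make her a *guard* with probability $\gamma$, and if so place her in a uniformly random group. Fix $i\in C$ and a group. The number of her enemies among its guards has mean at least $8(k+L)$. By the Chernoff bound, it is at most $k$ with probability at most $e^{-L}$. With Markov's inequality, it follows that with probability at least $1/4$:

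- every player of $C$ has more than $k$ enemies among the guards of every group;
- the set $\Gamma$ of guards has $\deg(\Gamma)\le4\gamma M$.

Fix such a choice.

*Assignment.* Consider partitions $(A_1,\dots,A_m)$ of $N\setminus\Gamma$ that agree with $z$ on $C\setminus\Gamma$. Let $e_a$ be the number of friend pairs inside $A_a$. Choose a partition maximizing
$$F=\sum_ag(e_a),\qquad g(e)=(1-\beta)e+\frac{\beta e^2}{2M}.$$
Put $\rho_a=g'(e_a)\in[1-\beta,1]$. Let $f_i(A)$ be the number of friends of $i$ in $A$. For a free player $i\in A_a$, let $o_i=\max_{c\ne a}\rho_cf_i(A_c)$.

For a set $D$ of free players in $A_a$, let $\ell(D)$ count the friend pairs inside $A_a$ that meet $D$. Suppose that each $i\in D$ moves to a group attaining $o_i$. Then $e_a$ falls by $\ell(D)$. By convexity of $g$, the other terms of $F$ rise by at least $\sum_{i\in D}o_i$ in total. Maximality therefore gives
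$$\sum_{i\in D}o_i\le\rho_a\ell(D)-\frac{\beta\,\ell(D)^2}{2M}.\tag{5.1}$$

*Peeling.* For a free player $i$, let $k_i$ be $k+2\sqrt{d_iL}$, plus her number of enemies, plus her number of neighbours in $\Gamma$. By Cauchy–Schwarz, for small $\delta$,
$$\sum_{i\text{ free}}k_i\le kn+2\sqrt{2MnL}+2Kn+4\gamma M\le5\gamma M .$$

For each $a$, start with $D_a=\emptyset$. While some free $i\in A_a\setminus D_a$ has $\rho_af_i(A_a\setminus D_a)<o_i+k_i$, add her to $D_a$. Summing these inequalities in the order of removal gives
$$\rho_a\ell(D_a)\le\sum_{i\in D_a}(o_i+k_i).$$
Together with (5.1), this yields $\ell(D_a)\le\sqrt{10\gamma/\beta}\,M$.

Applied to a single free player $i\in A_a$, (5.1) gives $o_i\le f_i(A_a)$. Since every $\rho_c\ge\frac12$, it follows that $d_i\le2mf_i(A_a)+k_i$. Also $\sum_{i\in D_a}f_i(A_a)\le2\ell(D_a)$. Hence, for small $\gamma$,
$$\deg\Big(\bigcup_aD_a\Big)\le4m^2\sqrt{10\gamma/\beta}\,M+5\gamma M\le\beta M .$$

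*Thinning.* Form $B_a$ by keeping each member of $A_a\setminus D_a$ independently with probability $\rho_a$. By Hoeffding's and Markov's inequalities, with probability at least $1/4$ the dropped players have total degree at most $4\beta M$ and
$$\big|f_i(B_a)-\rho_af_i(A_a\setminus D_a)\big|\le\sqrt{d_iL}\qquad\text{for all }i,a .$$
Fix such a choice. Let group $a$ of $x$ consist of $B_a$ and its guards, and exclude everyone else. Then $\deg(X)\le5\beta M\le\varepsilon M$.

*Robustness.* After any $k$ deletions, a player of $C$ still has an enemy in every group, so she has no IS-deviation. For a free player $i\in B_a$ and any $c\ne a$,
$$f_i(B_a)-f_i(B_c)\ge\rho_af_i(A_a\setminus D_a)-o_i-2\sqrt{d_iL}\ge k_i-2\sqrt{d_iL}.$$
Each enemy or guard neighbour changes $u_i(a)-u_i(c)$ by at most one. So $u_i(a)-u_i(c)\ge k$, and $k$ deletions cannot give her a deviation.

*Welfare.* We have $(1-\beta)e\le g(e)\le e$ for $0\le e\le M$, and $F$ is at least its value at the partition induced by $z$. So $x$ has at most $\deg(\Gamma)+\beta M+\deg(X)$ fewer friend pairs inside groups than $z$.

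An enemy pair inside a group of $x$ is also together in $z$, unless it involves a guard or a free player. So $x$ has at most $\deg(\Gamma)+Kn$ more enemy pairs inside groups than $z$. Taking $\gamma\le\beta/9$, we conclude that
$$W(x)\ge W(z)-(6\beta+9\gamma)M\ge W(z)-\varepsilon M.$$

*Running time.* We used (5.1) only for singletons and for the sets $D_a$. Instead of maximizing $F$, start from $z$ and make the corresponding move whenever one of these sets violates (5.1). Each move raises the integer $(2M/\beta)F$, which is at most $2M^2/\beta$. Both random steps succeed with constant probability and can be checked in polynomial time. ∎

By the second part of Example 3.2, a tolerance linear in the degree is the best possible order.

## 6 Conclusion

With a fixed number of groups and large degrees, the games covered by our theorems are close to having exactly robust outcomes. For Nash stability with two groups, large enemy cliques are the obstruction. When the enemy graph has bounded chromatic number, the worst-case price follows a cube-root law. For individual stability in unbiased games, no condition on the enemy graph is needed.

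Three questions remain open. First, Theorem 4.6(b) tolerates $o(d^{1/6})$ failures when the enemy graph is triangle-free, and we do not know whether $o(\sqrt d)$ is possible there. Second, for very unequal degrees we bound the volume of the excluded set, and a bound on its cardinality in terms of the minimum degree alone would be stronger. Third, the guards in Theorem 5.1 might prefer to stand alone if they could. Example 3.4 rules out a bound on the number of exclusions with unlimited groups, but a guarantee on welfare alone may still hold there.
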